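# A Scoring-Rule Characterization of Adaptive-Liquidity Market Makers

Claude

*Autonomous unpublished manuscript*

Adaptive-liquidity market makers pay for growing depth by charging a bid-ask spread, and a spread hides information about traders' beliefs. Li and Vaughan [2013] studied this tension for path independent market makers in complete markets. We determine exactly which combinations of spread, depth, and guaranteed profit are attainable in the limit of small spreads. We allow arbitrary securities over finitely many outcomes and arbitrary dependence on the history of trade. The three quantities are specified by continuous price-dependent profiles and a common schedule in volume. They are attainable if and only if some proper scoring rule has entropy at most the spread, divergence at least the depth, and penalty at least the profit. Every attainable specification is met, to any positive tolerance, by a market maker with bounded loss, no arbitrage, information incorporation, growing liquidity, and a shrinking spread. Abernethy et al. [2014] proved these five properties incompatible. We obtain all five by not counting the dominated part of a trade as volume. As a consequence, for a given depth profile and constant profit rate, one spread is optimal at every price simultaneously whenever any spread suffices.

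Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Automated market makers, adaptive liquidity, proper scoring rules

## 1. INTRODUCTION

Consider a market in a security that pays \$1 if a new drug is approved. Its designer does not know whether it will attract ten traders or a million. With ten, small purchases should move the price. With a million, they should not. An automated market maker with *adaptive liquidity* handles both cases by starting shallow and deepening as trade accumulates.

Depth must be paid for. The adaptive market makers of Othman et al. [2010] and Othman and Sandholm [2011] pay for it with a bid-ask spread. Li and Vaughan [2013] gave an axiomatic account of such markets and measured what the spread costs: traders whose beliefs lie between the bid and the ask stay out, and their information is lost. They related information loss and profit to the curvature of the price space, and asked what happens in markets with arbitrary payoffs and in markets without path independence.

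Abernethy et al. [2014] took up both questions. Their *perspective markets* have bounded loss, no arbitrage, growing liquidity, and a shrinking spread. These markets fail *information incorporation*, the requirement that buying a bundle never makes it cheaper, and Abernethy et al. proved that no market maker has all five properties.

The designer's basic question has remained open. *For a given spread, how much depth and profit can any market maker provide, and which market maker provides them?* We answer it in the limit of small spreads. Suppose that at volume $V$ and price $p$ the designer wants

- a half-spread of at most $L'(V)\,\varphi(p)$,
- enough depth that a trader with belief $y$ can earn $L(V)\,\Gamma(y,p)$, and
- a guaranteed profit of $L(V)\,\pi(p)$, less a fixed subsidy.

Here $L$ is a concave growth schedule and the three profiles are continuous. Our main result, Theorem 3.3, says that these demands can be met to arbitrarily small tolerance if and only if there is a proper scoring rule $S$ with

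$$S(p,p)\le\varphi(p),\qquad S(p,y)-S(y,y)\ge\Gamma(y,p),\qquad S(p,y)\ge\pi(p).$$

Necessity holds for every market maker. It assumes no cost function, no convexity, and no continuity of prices.

For sufficiency, we construct a market maker that has all five of the properties above. Its costs are also convex, and traders gain nothing by splitting orders. This is possible because we count a trade by the size of the smallest trade that does at least as well in every outcome. If traders never make dominated trades, this is ordinary volume.

The characterization settles three design questions.

- *Which spread is best?* For a given depth profile and constant profit rate, the attainable spreads, if there are any, have a pointwise least member. It is given by a martingale formula.
- *How fast can the spread shrink?* A small half-spread $\delta(V)$ that decreases continuously to zero is compatible with the five properties exactly when $\int_0^\infty\delta=\infty$.
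- *What does depth cost in a combinatorial market?* For binary securities, the least constant spread that supports uniform depth in every security is their Littlestone dimension times $L'(V)$, up to universal constants.

Section 2 reviews earlier work. Section 3 proves the characterization, and Section 4 derives these consequences. Section 5 treats linear growth with a spread that need not be small. There we show that a homogeneous cost function matches any market maker's loss bound and guarantee on trading costs, provided that the guarantee is concave in the price.

## 2. BACKGROUND AND RELATED WORK

There are finitely many outcomes and $d$ securities, which pay $\rho(\omega)\in\mathbb R^d$ in outcome $\omega$. A risk neutral trader's belief matters only through the expected payoff vector, so we identify beliefs with points of the polytope $K=\operatorname{conv}\{\rho(\omega)\}$. We assume that $K$ has nonempty interior $K^\circ$. This loses nothing if some payoff is uncertain, since we can identify bundles whose payoffs differ by a constant and work in the affine hull of $K$. Bundles are measured in an arbitrary norm $\|\cdot\|$ and prices in its dual $\|\cdot\|_*$.

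### 2.1. Cost Functions and Adaptive Liquidity

A cost function market charges $C(x+r)-C(x)$ for the bundle $r$ when traders hold $x$. Under the axioms of Abernethy et al. [2013], one can write $C(x)=\sup_{p\in K}\,p\cdot x+bH(p)$ with $H$ concave. The parameter $b$ scales both depth and worst-case loss. Chen and Pennock [2007] and Abernethy et al. [2013] bound the trade-off between the two at fixed liquidity.

Li and Vaughan [2013] allow purchases only, and replace $K$ by a curved price space. Liquidity then grows, but the spread persists. Othman and Sandholm [2012] obtain vanishing spreads by tracking volume separately. The perspective markets of Abernethy et al. [2014] let $b$ depend on volume. Our construction starts from their potential function. What we add is a rule for pricing and recording trades that restores information incorporation, and a proof that no other design does better.

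Fees also finance growth in the private markets of Frongillo and Waggoner [2018]. Nueve and Waggoner [2025] propose a volume-parameterized form of their quadratic markets and note the difficulty of proving information incorporation for it. Nueve et al. [2026] use online learning to move among finitely many liquidity levels. To our knowledge, no earlier work determines the attainable combinations of spread, depth, and profit.

### 2.2. Proper Scoring Rules

We write scoring rules as penalties. A *proper scoring rule* is a function $S:K^\circ\times K^\circ\to\mathbb R$, affine in its second argument, with $S(p,y)\ge S(y,y)$. Here $S(p,y)$ is the expected penalty for reporting $p$ under belief $y$. The *entropy* of $S$ is the concave function $S(y,y)$, and its *divergence* is $S(p,y)-S(y,y)$. Each $S(p,\cdot)$ is a supporting plane of the entropy [Savage 1971; Abernethy and Frongillo 2012].

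In a market scoring rule [Hanson 2003], only differences of scores matter. In our characterization their level matters too, because it determines the spread and the profit.

## 3. A CHARACTERIZATION WITHOUT PATH INDEPENDENCE

### 3.1. Market Makers and Volume

A *history* $h$ is a finite sequence of bundles in $\mathbb R^d$, where negative entries are sales. We write $hr$ for $h$ followed by $r$. A *market maker* assigns to each history a posted price $p_h\in K$ and a cost $N_h(r)\in\mathbb R$ for each bundle, with $N_h(0)=0$. For $y\in K$, define

$$W_\emptyset(y)=0,\qquad W_{hr}(y)=W_h(y)+N_h(r)-y\cdot r,\qquad D_h(y)=\sup_r\ y\cdot r-N_h(r).$$

The affine function $W_h$ is the market maker's expected profit. The quantity $D_h(y)\ge0$ is the most that a trader with belief $y$ can expect to earn from one trade. Dudík et al. [2014] use it to value information, and we use it to measure depth.

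*Definition 3.1 (Volume).* At history $h$, the bundle $r'$ *dominates* $r$ if $y\cdot r'-N_h(r')\ge y\cdot r-N_h(r)$ for all $y\in K$. Let
$$|r|_h=\inf\{\|r'\|: r'\text{ dominates }r\}.$$
Volume is defined by $V(\emptyset)=0$ and $V(hr)=V(h)+|r|_h$.

We always have $|r|_h\le\|r\|$, with equality if no other bundle dominates $r$.

An example with three outcomes shows why the distinction matters. Suppose that someone repeatedly buys the bundle paying \$1 in the first two outcomes. If its price never falls, the spread shrinks, and there is no arbitrage, then its price can never exceed \$1. The market maker earns nothing with which to deepen the market between those two outcomes. Counting all these purchases in full would nevertheless oblige it to do so.

Spreads are quoted for lots. The designer chooses any positive nonincreasing lot size $a(V)$, and the *half-spread* at $h$ is

$$s_h=\sup_{0<\|r\|\le a(V(h))}\frac{N_h(r)+N_h(-r)}{2\|r\|}.$$

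The lot size prevents a market maker from advertising a tight spread on vanishing quantities while volume stays bounded.

The spread bounds information loss in the sense of Li and Vaughan. If traders with beliefs $y$ and $y'$ both have no profitable trade, then $(y-y')\cdot r\le N_h(r)+N_h(-r)$ for all $r$. The *belief set* $\{y:D_h(y)=0\}$ therefore has diameter at most $2s_h$.

### 3.2. The Axioms

The first two properties take the place of a convex cost function. The second resembles the path deficiency of Angeris and Chitra [2020].

PROPERTY 1 (CONVEXITY). *Each $N_h$ is convex.*

PROPERTY 2 (NO GAIN FROM SPLITTING). *$N_h(r+r')\le N_h(r)+N_{hr}(r')$ for all $h,r,r'$.*

The other five are the properties discussed in the introduction.

PROPERTY 3 (INFORMATION INCORPORATION). *$N_{hr}(r)\ge N_h(r)$ for all $h,r$.*

PROPERTY 4 (NO ARBITRAGE). *If $h'$ extends $h$, then $W_{h'}(\rho(\omega))\ge W_h(\rho(\omega))$ for some $\omega$.*

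PROPERTY 5 (BOUNDED LOSS). *For some $B$, every history has $W_h\ge-B$ on $K$.*

PROPERTY 6 (LIQUIDITY ADAPTATION). *For each $r$, $\|p_{hr}-p_h\|_*\to0$ uniformly as $V(h)\to\infty$.*

PROPERTY 7 (SHRINKING SPREAD). *For each $r$, $N_h(r)-p_h\cdot r\to0$ uniformly as $V(h)\to\infty$.*

Properties 1 and 2 imply Property 3, since $N_{hr}(r)\ge N_h(2r)-N_h(r)\ge N_h(r)$.

### 3.3. The Characterization Theorem

A *schedule* is a concave, increasing, unbounded $C^2$ function $L:[0,\infty)\to(0,\infty)$. It is *$\eta$-gradual* if $L'\le\eta$ and $L|L''|\le\eta$. Examples are $1+\eta V$ and, for large $V_0$, the functions $\log(V+V_0)$ and $(V+V_0)^\beta$ with $0<\beta<1$.

*Definition 3.2 (Specification).* A *specification* consists of continuous functions $\varphi,\pi:K\to[0,\infty)$ and $\Gamma:K\times K\to[0,\infty)$, where $\Gamma(y,p)=0$ exactly when $y=p$. A market maker *meets it within $\epsilon$ on schedule $L$* if there is a constant $B$ such that, for all $h$ and all $y\in K$,

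$$s_h\le L'(V(h))\,\big(\varphi(p_h)+\epsilon\big),\tag{1}$$
$$D_h(y)\ge L(V(h))\,\big(\Gamma(y,p_h)-\epsilon\big),\tag{2}$$
$$W_h(y)\ge L(V(h))\,\big(\pi(p_h)-\epsilon\big)_+-B.\tag{3}$$

The specification is *attainable* if, for every $\epsilon>0$, some market maker meets it within $\epsilon$ on some schedule with $L'\le\epsilon$.

Condition (3) implies Bounded Loss, and is equivalent to it when $\pi=0$. A market maker that satisfies (1)–(3) for gross volume $\sum_t\|r_t\|$ also satisfies them for $V(h)$, since $V(h)$ is no larger. Our necessary condition thus applies under either convention.

THEOREM 3.3. *For any specification $(\varphi,\Gamma,\pi)$, the following are equivalent.*

*(a) The specification is attainable.*

*(b) There is a proper scoring rule $S$ such that, for all $p,y\in K^\circ$,*
$$S(p,p)\le\varphi(p),\qquad S(p,y)-S(y,y)\ge\Gamma(y,p),\qquad S(p,y)\ge\pi(p).\tag{4}$$

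*(c) For every $\epsilon>0$ there is an $\eta>0$ such that, on every $\eta$-gradual schedule $L$, some market maker meets the specification within $\epsilon$ and has Properties 1–5. If $L'(V)\to0$, it also has Properties 6 and 7.*

A linear schedule of small slope shows that (c) implies (a). Section 3.4 shows that (a) implies (b), and Section 3.5 shows that (b) implies (c).

### 3.4. From a Market Maker to a Scoring Rule

For each belief $p$, we look at a history of large volume that is nearly the worst for the market maker under $p$. Its profit on that history, suitably rescaled, will be $S(p,\cdot)$. This extends to arbitrary histories the idea behind the portfolio value of a constant function market maker [Angeris et al. 2021].

The first step is to show that traders can generate volume while paying little more than the spread.

LEMMA 3.4. *Consider a market maker with Bounded Loss. Let $\psi$ be positive and nonincreasing, and suppose that $K$ contains the ball of radius $2\psi(0)$ about $y$. Suppose that for some $c>0$, every history has $D_h(y)>c$ or $s_h\le\psi(V(h))$. Then for all $\bar V>0$ and $\theta\in(0,1]$, there is a history with $V(h)\ge\bar V$ and*
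$$W_h(y)\le(1+\theta)\Big(\psi(0)+\int_0^{\bar V}\psi\Big).$$

PROOF. Let $\bar a=\min\{1,a(\bar V)\}$ and $\gamma=\theta\psi(\bar V)\bar a/2$. Fix $u,w$ with $\|u\|=\|w\|_*=u\cdot w=1$. Start from the empty history, and add trades as follows while $v=V(h)<\bar V$.

If $D_h(y)>c$, make a trade that lowers $W_h(y)$ by more than $c$.

Otherwise $s_h\le\psi(v)$. After negating both $u$ and $w$ if necessary, the bundle $r=\bar au$ satisfies $N_h(r)-y\cdot r\le\psi(v)\bar a$. The belief $z=y+(1+\theta)\psi(v)w$ lies in $K$, and
$$z\cdot r-N_h(r)\ge\theta\psi(v)\bar a\ge2\gamma.$$
Choose $r'$ dominating $r$ with $\|r'\|\le\bar a$ and $\|r'\|\le|r|_h+\gamma/(2\psi(0))$. Domination is transitive, so $|r'|_h\ge|r|_h$. Applying domination at $z$ gives
$$N_h(r')-y\cdot r'\le-2\gamma+(z-y)\cdot r'\le-\gamma+(1+\theta)\psi(v)\,|r'|_h.$$
Make the trade $r'$.

Trades of the second kind occupy nonoverlapping intervals of volume inside $[0,\bar V+1]$, each of length at most one. Their terms $\psi(v)|r'|_h$ therefore sum to at most
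$$\int_0^{\bar V+1}\psi\big((t-1)_+\big)\,dt=\psi(0)+\int_0^{\bar V}\psi.$$
After $k$ trades, $W_h(y)$ is at most the claimed bound minus $k\min\{c,\gamma\}$. By Bounded Loss the process stops, and when it does, $V(h)\ge\bar V$. $\square$

In particular, volume is unbounded in any market with bounded loss and small spreads, so Properties 6 and 7 are not vacuous.

LEMMA 3.5. *Every attainable specification satisfies (b).*

PROOF. For each $\epsilon\in(0,1)$, take a market maker, a schedule with $L'\le\epsilon$, and a constant $B$ as in Definition 3.2. Choose $\bar V>0$ with $L(\bar V)\ge\max\{1,B/\epsilon\}$, and set
$$H_\epsilon(y)=\inf_{h:\,V(h)\ge\bar V}\frac{W_h(y)+B}{L(\bar V)},\qquad \varphi_\epsilon(y)=\epsilon+\max\{\varphi(p):\Gamma(y,p)\le2\epsilon\}.$$
Since $K$ is compact and $\Gamma(y,\cdot)$ vanishes only at $y$, we have $\varphi_\epsilon(y)\to\varphi(y)$ as $\epsilon\to0$.

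Fix $y\in K^\circ$. If $\Gamma(y,p_h)>2\epsilon$, then (2) gives $D_h(y)>\epsilon L(0)$. Otherwise (1) gives $s_h\le\varphi_\epsilon(y)L'(V(h))$. For small $\epsilon$, Lemma 3.4 applies with $\psi=\varphi_\epsilon(y)L'$ and $\theta=\epsilon$. It yields
$$0\le H_\epsilon(y)\le(1+\epsilon)^2\varphi_\epsilon(y)+\epsilon.\tag{5}$$

For $p\in K^\circ$ and small $\epsilon$, choose a history $h$ that comes within $\epsilon$ of the infimum defining $H_\epsilon(p)$. Let $p_\epsilon=p_h$ and
$$S_\epsilon(p,y)=\frac{W_h(y)+B}{L(\bar V)}.$$
Every extension $hr$ also has volume at least $\bar V$. Optimizing over $r$, and using (2) and $D_h\ge0$, we get
$$S_\epsilon(p,y)-H_\epsilon(y)\ge\frac{D_h(y)}{L(\bar V)}\ge\Gamma(y,p_\epsilon)-\epsilon.\tag{6}$$
Taking $y=p$ shows that $\Gamma(p,p_\epsilon)\le2\epsilon$, so $p_\epsilon\to p$. For fixed $p,y\in K^\circ$, inequalities (5), (6), and (3) now give
$$S_\epsilon(p,p)\le\varphi(p)+o(1),\quad S_\epsilon(p,y)-S_\epsilon(y,y)\ge\Gamma(y,p)-o(1),\quad S_\epsilon(p,y)\ge\pi(p)-o(1).$$

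The affine functions $S_\epsilon(p,\cdot)$ are nonnegative on $K$ and bounded at the interior point $p$. For each $p$ they therefore lie eventually in a compact set. Take their limits along a single nonprincipal ultrafilter on $\epsilon=1/2,1/3,\ldots$. The resulting function $S$ is affine in $y$ and satisfies (4), and so it is proper. $\square$

### 3.5. From a Scoring Rule to a Market Maker

Assume (b) and fix $\epsilon>0$. We first smooth the scoring rule. We then build a perspective market from it and show that each belief has a unique best trade there. The final market maker records only trades of this kind.

LEMMA 3.6. *For some $\sigma>0$, there is a smooth, nonnegative, strongly concave function $H$ on a neighborhood of $K'=\{z:\operatorname{dist}_*(z,K)\le\sigma\}$ whose tangent planes*
$$\hat S(p,y)=H(p)+\nabla H(p)\cdot(y-p)$$
*satisfy each inequality in (4) to within $\epsilon/2$, for all $p,y\in K$.*

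PROOF. The entropy $H_0(y)=S(y,y)$ is nonnegative and concave on $K^\circ$. It is therefore locally Lipschitz, and for almost every $p$ it is differentiable with tangent plane $S(p,\cdot)$.

Let $Y$ be a random point with a smooth density compactly supported in $K^\circ$. For small $\theta>0$, write $\tilde z=(1-\theta)z+\theta Y$. The function $z\mapsto\mathbb E\,H_0(\tilde z)$ is smooth, concave, and nonnegative on a neighborhood of $K$. Its tangent plane at $p$, evaluated at $y$, is $\mathbb E\,S(\tilde p,\tilde y)$. By uniform continuity of $\varphi$, $\Gamma$, and $\pi$, these planes satisfy (4) to within $\epsilon/4$ when $\theta$ is small. Finally, add a small positive multiple of $c-\|z\|_2^2$, where $c$ is large enough to make this term positive. $\square$

Let $\alpha>0$ be a modulus of strong concavity of $H$ with respect to $\|\cdot\|_*$. Choose $A\ge1$ that bounds, on $K'$, the quantities $H$ and $\|\nabla H\|$ and the Lipschitz constants of $\nabla H$ and of $\hat S(\cdot,y)$ for all $y\in K$. Choose $\eta>0$ with
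$$A\eta<\min\{\sigma,1/2\},\qquad 8A^3\eta<\alpha,\qquad 6A^2\eta\le\epsilon.\tag{7}$$

Fix an $\eta$-gradual schedule $L$. For $x\in\mathbb R^d$ and $\tau\ge0$, let
$$C(x,\tau)=\max_{\mu\in K'}\ \mu\cdot x+L(\tau)H(\mu).$$
The maximizer $\mu(x,\tau)$ is unique. By Danskin's theorem, $C$ is continuously differentiable, with $\nabla_xC=\mu$ and $\partial_\tau C=L'(\tau)H(\mu)\in[0,A\eta]$. At the *state* $(x,\tau)$, define
$$G(r)=C(x+r,\tau+\|r\|)-C(x,\tau),\qquad U(y)=\sup_r\ y\cdot r-G(r).$$

The cost $G$ need not be convex, because the spread falls in the course of a large purchase. The next lemma shows that this never gives a belief in $K$ two different best trades.

LEMMA 3.7. *At every state and for every $y\in K$, the supremum defining $U(y)$ is attained at a unique $r$, and $\nabla U(y)=r$. Moreover, with $\tau^+=\tau+\|r\|$ and $\mu=\mu(x+r,\tau^+)$,*
$$\|y-\mu\|_*\le AL'(\tau^+),\qquad x+r=-L(\tau^+)\nabla H(\mu).\tag{8}$$

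PROOF. Since $H\ge0$, for $y$ within $\sigma/2$ of $K$ we have
$$C(x+r,\tau+\|r\|)\ge y\cdot(x+r)+\tfrac\sigma2\|x+r\|.$$
For all such $y$, the supremum is therefore attained in one fixed compact set.

Let $y\in K$, let $r$ be a maximizer, and put $\delta=L'(\tau^+)H(\mu)$. The first-order condition says that $y-\mu$ is $\delta$ times a subgradient of the norm at $r$. That is,
$$\|y-\mu\|_*\le\delta,\qquad (y-\mu)\cdot r=\delta\|r\|.\tag{9}$$
Since $\delta\le A\eta<\sigma$, the point $\mu$ is interior to $K'$. This proves (8).

Now let $r_1,r_2$ be maximizers with $\Delta=\|r_2\|-\|r_1\|\ge0$. Write $\mu_i$, $\delta_i$, and $L_i=L(\tau+\|r_i\|)$ for the associated quantities, and let $m=\|\mu_2-\mu_1\|_*$. By (8),
$$r_2-r_1=L_1\big(\nabla H(\mu_1)-\nabla H(\mu_2)\big)-(L_2-L_1)\nabla H(\mu_2).$$
Taking norms gives $\Delta\le AL_1m+A\eta\Delta$, and hence $\Delta\le2AL_1m$. Taking the inner product with $\mu_2-\mu_1$ gives
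$$(r_2-r_1)\cdot(\mu_2-\mu_1)\ge\alpha L_1m^2-A\eta\Delta m.$$
On the other hand, (9) gives
$$(r_2-r_1)\cdot(\mu_2-\mu_1)=(r_2-r_1)\cdot(y-\mu_1)-(r_2-r_1)\cdot(y-\mu_2)\le(\delta_1-\delta_2)\Delta.$$
Between $\tau+\|r_1\|$ and $\tau+\|r_2\|$ we have $|L''|\le\eta/L_1$. Hence $\delta_1-\delta_2\le A\eta\Delta/L_1+A\eta m$. Combining these bounds,
$$\alpha L_1m^2\le2A\eta\Delta m+A\eta\Delta^2/L_1\le8A^3\eta L_1m^2.$$
By (7), $m=0$. Then $\Delta=0$ and $r_1=r_2$. Danskin's theorem now gives $\nabla U(y)=r$. $\square$

**The market maker.** Let $p_0$ maximize $H$ over $K$. Start at the state $(x_0,0)$, where $x_0=-L(0)\nabla H(p_0)$, and post the price $p_0$. When the bundle $r$ is requested at the state $(x,\tau)$:

1. Charge $N(r)=\max_{y\in K}\ y\cdot r-U(y)$.
2. Post a maximizer $y^*$ as the new price. If $r=0$, keep the old price.
3. Set $\hat r=\nabla U(y^*)$ and move to the state $(x+\hat r,\ \tau+\|\hat r\|)$.

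The trader receives $r$. The bundle $\hat r$ is used only to update the state.

LEMMA 3.8. *This market maker has Properties 1–4. After every history $h$, its state satisfies $U(p_h)=0$ and $\tau\ge V(h)$.*

PROOF. Each $N$ is convex by construction, and $N\le G$ by the definition of $U$.

Consider one trade. Optimality of $y^*$ gives $(r-\hat r)\cdot(y^*-y)\ge0$ for all $y\in K$. Since $U(y^*)=y^*\cdot\hat r-G(\hat r)$, it follows that
$$N(r)-y\cdot r=G(\hat r)-y\cdot\hat r+(y^*-y)\cdot(r-\hat r)\ge G(\hat r)-y\cdot\hat r.\tag{10}$$
As $G(\hat r)\ge N(\hat r)$, the bundle $\hat r$ dominates $r$. Thus $|r|_h\le\|\hat r\|$, and $\tau\ge V(h)$ by induction.

Let $G^+,U^+,N^+$ refer to the new state. The triangle inequality and monotonicity of $C$ in $\tau$ give $G(\hat r+e)\le G(\hat r)+G^+(e)$ for all $e$. Therefore, for $y\in K$,
$$U^+(y)\le U(y)+G(\hat r)-y\cdot\hat r\le U(y)+N(r)-y\cdot r.\tag{11}$$
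The middle expression vanishes at $y^*$, and $U^+\ge0$, so $U^+(y^*)=0$. At the initial state, $G(r)\ge C(x_0+r,0)-C(x_0,0)\ge p_0\cdot r$, so $U(p_0)=0$. Thus $U(p_h)=0$ always. In particular $N(0)=0$, and the old price is a maximizer when $r=0$.

Substituting (11) into the definition of $N^+$ gives $N^+(r')\ge N(r+r')-N(r)$. This is Property 2, and Property 3 follows.

Finally, sum (11) from $h$ to an extension $h'$, with $y=p_h$. This gives $W_{h'}(p_h)\ge W_h(p_h)$. Since $p_h$ is an average of payoff vectors, Property 4 follows. $\square$

LEMMA 3.9. *This market maker meets the specification within $\epsilon$, with $B=L(0)H(p_0)$. If $L'(V)\to0$, it has Properties 6 and 7.*

PROOF. Fix a history with state $(x,\tau)$ and posted price $p$. Write $\mu=\mu(x,\tau)$, and evaluate $L$ and $L'$ at $\tau$ unless stated otherwise. Since $U(p)=0$, the best trade for the belief $p$ is zero. Lemma 3.7 gives
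$$\|p-\mu\|_*\le AL'\le A\eta,\qquad x=-L\nabla H(\mu).$$
It follows that $C(x,\tau)-y\cdot x=L\,\hat S(\mu,y)$. Also, replacing $\mu$ by $p$ changes $H(\mu)$ and $\hat S(\mu,y)$ by at most $A^2\eta\le\epsilon/6$.

*Profit.* Summing (10) over the history gives
$$W_h(y)\ge L\,\hat S(\mu,y)-L(0)\hat S(p_0,y).$$
We have $\hat S(\mu,y)\ge H(y)\ge0$ and $\hat S(\mu,y)\ge\pi(p)-\epsilon$. By the choice of $p_0$, we have $\hat S(p_0,y)\le H(p_0)$. Since $\tau\ge V(h)$, this proves (3), and with it Property 5.

*Depth.* For $y\in K$, let $r=-L\nabla H(y)-x$. Then $\|r\|\le2AL$ and $C(x+r,\tau)=y\cdot(x+r)+LH(y)$. Since $\partial_\tau C\le A\eta$,
$$D_h(y)\ge y\cdot r-G(r)\ge L\big(\hat S(\mu,y)-H(y)-2A^2\eta\big)\ge L\big(\Gamma(y,p)-\epsilon\big).$$
Together with $D_h\ge0$ and $\tau\ge V(h)$, this proves (2).

*Spread.* Let $z\in K'$ and $t=\|z-\mu\|_*$. Strong concavity of $H$ and concavity of $L$ give
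$$z\cdot(x+r)+L(\tau+\|r\|)H(z)\le C(x,\tau)-\tfrac12\alpha Lt^2+\mu\cdot r+t\|r\|+L'\|r\|\big(H(\mu)+At\big).$$
Maximizing over $t$, we get
$$N(r)\le G(r)\le\mu\cdot r+L'H(\mu)\|r\|+\frac{2\|r\|^2}{\alpha L}.\tag{12}$$
Since $H(\mu)\le\varphi(p)+2\epsilon/3$, condition (1) holds with lot size $a(V)=\alpha\epsilon L(0)L'(V)/6$.

*Limits.* Since $U(p)=0$, we have $N(r)\ge p\cdot r$. With (12), this gives
$$0\le N(r)-p\cdot r\le2AL'\|r\|+\frac{2\|r\|^2}{\alpha L},\tag{13}$$
which proves Property 7 when $L'(V)\to0$. The next price $y^*$ is a subgradient of $N$ at $r$, so for all $e$,
$$(y^*-p)\cdot e\le N(r+e)-N(r)-p\cdot e\le N(r+e)-p\cdot(r+e).$$
Apply (13) and maximize over $\|e\|=\|r\|$. This gives $\|y^*-p\|_*\le4AL'+8\|r\|/(\alpha L)$, which proves Property 6. $\square$

This completes the proof of Theorem 3.3.

## 4. INFORMATION LOSS AND PROFITABILITY

### 4.1. The Optimal Spread

Li and Vaughan ask the designer to choose a loss function that says at which prices accuracy matters most. Once depth and a constant profit rate are fixed, no such choice is needed to minimize the spread.

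For $y\in K^\circ$, define
$$H_\Gamma(y)=\sup\ \mathbb E\sum_t\Gamma(y_t,y_{t-1}).$$
The supremum is over martingales in $K^\circ$ that start at $y$ and have finitely many steps and values. It is the most that a sequence of increasingly informed traders can collect if each earns what $\Gamma$ promises.

THEOREM 4.1. *If $\pi$ is constant, then $(\varphi,\Gamma,\pi)$ is attainable if and only if*
$$\varphi\ge H_\Gamma+\pi\quad\text{on }K^\circ.$$
*If any spread is attainable with $\Gamma$ and $\pi$, then $H_\Gamma+\pi$ extends continuously to $K$ and is the pointwise least one.*

PROOF. Suppose that $S$ satisfies (4). Along any martingale as above,
$$\mathbb E\,S(y_{t-1},y_{t-1})=\mathbb E\,S(y_{t-1},y_t)\ge\mathbb E\big[S(y_t,y_t)+\Gamma(y_t,y_{t-1})\big].\tag{14}$$
Summing over $t$ and using $S\ge\pi$ gives $\varphi(y)\ge S(y,y)\ge H_\Gamma(y)+\pi$.

Conversely, suppose that the inequality holds. Fix $p\in K^\circ$, and let $f(y)=H_\Gamma(y)+\Gamma(y,p)$, a bounded function on $K^\circ$. Concatenating martingales shows that $\mathbb Ef(Y)\le H_\Gamma(p)$ for every finitely supported $Y$ in $K^\circ$ with mean $p$. The least concave majorant of $f$ therefore equals $H_\Gamma(p)$ at $p$. Take a supporting plane of this majorant at $p$, add $\pi$, and call the result $S(p,\cdot)$. Then $S(p,p)=H_\Gamma(p)+\pi$ and $S(p,y)\ge H_\Gamma(y)+\pi+\Gamma(y,p)$, so (4) holds.

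The same concatenation shows that $H_\Gamma$ is concave. A bounded concave function on the interior of a polytope extends continuously to the polytope [Rockafellar 1970, Theorem 10.3]. $\square$

For example, suppose that all payoffs are 0 or 1, and let $\Gamma(y,p)=\|y-p\|_2^2$. With $F(y)=\sum_iy_i(1-y_i)$, the expected sum telescopes to $F(y_0)-\mathbb EF(y_{\rm last})$. The function $F$ is nonnegative on $K$ and zero at every payoff vector. Hence $H_\Gamma=F$, whatever the logical relations among the securities. For a single security, the optimal half-spread is $L'(V)\big(p(1-p)+\pi\big)$.

### 4.2. How Fast the Spread Can Shrink

Li and Vaughan show that the adaptive markets in their class must lose some information. The next theorem identifies how quickly the spread can vanish.

THEOREM 4.2. *Let $\delta$ be positive, continuous, and nonincreasing, with $\delta(V)\to0$. Suppose that $K$ contains a ball of radius $2\delta(0)$. There is a market maker with Properties 5–7 and $s_h\le\delta(V(h))$ for all $h$ if and only if $\int_0^\infty\delta=\infty$. In that case it can be chosen to have all seven properties.*

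PROOF. Suppose that the integral is finite, and that a market maker has Bounded Loss and the stated spread. Apply Lemma 3.4 at the center $y$ of the ball, with $\psi=\delta$. It gives histories of arbitrarily large volume on which $W_h(y)$ is bounded above. The functions $W_h+B$ are affine and nonnegative on $K$, so they are uniformly bounded on $K$ along these histories. Bounded Loss gives $D_h\le W_h+B$, so the functions $D_h$ are uniformly bounded too.

However, Property 7, applied to a large bundle and its negative, implies that $\sup_KD_h\to\infty$ as $V(h)\to\infty$. Property 7 therefore fails.

Now suppose that the integral diverges. Let $c_0=\max_K\|y\|_2^2$. The rule $S(p,y)=c_0-2p\cdot y+\|p\|_2^2$ satisfies (4) for $\varphi=c_0$, $\Gamma=\|y-p\|_2^2$, and $\pi=0$. Take $\eta$ from Theorem 3.3(c) with $\epsilon=1$. Define $L(0)=1$ and
$$L'(V)=c\int_1^2\delta\big(t(V+1)\big)\,dt=\frac c{V+1}\int_{V+1}^{2V+2}\delta.$$
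Then $L'$ is nonincreasing and $c\,\delta(2V+2)\le L'(V)\le c\,\delta(V)$. So $L$ is a schedule with $L'\to0$. Also,
$$|L''(V)|\le\frac{2c\,\delta(0)}{V+1},\qquad L(V)\le\big(1+c\,\delta(0)\big)(V+1).$$
For small $c$, the schedule is $\eta$-gradual and $(c_0+1)L'\le\delta$. Theorem 3.3(c) supplies the market maker. $\square$

### 4.3. Combinatorial Markets

Suppose that all payoffs are 0 or 1. The profile $\Gamma(y,p)=\|y-p\|_\infty^2$ promises the same reward for correcting a given error in the price of any one security.

The *Littlestone dimension* $n$ of the securities is the greatest depth of a complete binary tree, with internal nodes labeled by securities, in which every root-to-leaf path is realized by an outcome. A left turn means that the security pays 0, and a right turn means that it pays 1. We use the following bound of Alon et al. [2021]. There is a universal constant $c$ such that, if $\xi_1,\ldots,\xi_T$ are independent fair signs and each security $i_t$ is chosen using only the earlier signs, then
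$$\mathbb E\max_\omega\sum_{t\le T}\xi_t\,\rho_{i_t}(\omega)\le c\sqrt{nT}.\tag{15}$$

THEOREM 4.3. *For binary securities of Littlestone dimension $n$, the least constant $\varphi$ for which $(\varphi,\|y-p\|_\infty^2,0)$ is attainable lies between $n/4$ and $4c^2n$.*

The passage from martingales to strongly concave functions in the proof is due to Pisier [1975]. Srebro et al. [2011] and Gatmiry et al. [2024] use it to construct regularizers for online learning.

PROOF. By Theorem 4.1, the least constant is $\sup H_\Gamma$.

For the lower bound, take a tree of depth $n$, assign to each path an outcome that realizes it, and choose a path uniformly. Let $y_t$ be the expected payoff vector given the first $t$ turns. At each step, some coordinate moves from $1/2$ to 0 or 1. Contracting this martingale slightly toward an interior point shows that $\sup H_\Gamma\ge n/4$.

For the upper bound, first consider *symmetric* martingales $y_t=y_{t-1}+\xi_tw_t$, where $w_t$ depends only on the earlier signs. Put $b_t=\|w_t\|_\infty$ and $Q=\mathbb E\sum_tb_t^2$, and assume $Q>0$. After relabeling signs, some coordinate $i_t$ of $w_t$ equals $b_t$. For a large integer $k$, let $M=\sum_t\xi_t\lceil kb_t\rceil e_{i_t}$. Orthogonality of martingale increments gives
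$$kQ\le\mathbb E[y_{\rm last}\cdot M]\le\mathbb E\max_\omega\rho(\omega)\cdot M.$$

Generate each nonzero increment of $M$ by running a simple random walk in coordinate $i_t$ until it has moved by $\pm\lceil kb_t\rceil$. The total number $\zeta$ of unit steps is a stopping time, with $\mathbb E\zeta=k^2Q+O(k)$. Divide the steps into blocks of length $T=\lceil\mathbb E\zeta\rceil$, and complete the last block with further fair steps. By Jensen's inequality, this does not lower the expected maximum.

The expected number of blocks is at most two, and whether a block is used is known before it starts. Applying (15) to each block gives $kQ\le2c\sqrt{nT}$. Letting $k\to\infty$ gives $Q\le4c^2n$.

Let $J(y)$ be the supremum of $Q$ over symmetric martingales in $K^\circ$ that start at $y$. Then $0\le J\le4c^2n$, and whenever $y\pm w\in K^\circ$,
$$J(y)\ge\tfrac12J(y+w)+\tfrac12J(y-w)+\|w\|_\infty^2.$$
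Being bounded and midpoint concave, $J$ is concave. Let $S(p,\cdot)$ be a supporting plane of $J$ at $p$, and put $g(w)=S(p,p+w)-J(p+w)\ge0$. The last inequality gives $g(w)\ge2g(w/2)+\|w\|_\infty^2/2$. Iterating gives $g(w)\ge\|w\|_\infty^2$. Thus $S$ satisfies (4) with $\varphi=4c^2n$. $\square$

A market with one security per outcome has $n=1$, however many outcomes there are. A market in all threshold bets on a quantity with $m$ possible values has $n=\lfloor\log_2m\rfloor$.

## 5. LINEAR GROWTH AND PATH INDEPENDENCE

Theorem 3.3 concerns small spreads. When liquidity grows linearly, a related argument gives an exact result for spreads of any size.

In this section we use gross volume, and set $L_h=L_0+\lambda\sum_t\|r_t\|$ with $L_0,\lambda>0$. We consider guarantees of the form
$$N_h(r)\le L_h\,\Psi(p_h,\ r/L_h)\quad\text{for all }h,r,\tag{16}$$
where $\Psi:K\times\mathbb R^d\to\mathbb R$ is continuous, and concave in its first argument. For example, $\Psi(p,r)=p\cdot r+\delta\|r\|+\|r\|^2/2$ allows a proportional charge $\delta$ and slippage $\|r\|^2/(2L_h)$.

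THEOREM 5.1. *Suppose that some market maker satisfies (16) and has loss at most $B$. Then there is a concave $H\ge0$ on $K$ with the following property. Let*
$$C(x,\ell)=\max_{y\in K}\ y\cdot x+\ell H(y).$$
*Consider the market maker that charges $C(x+r,\ell+\lambda\|r\|)-C(x,\ell)$ when traders hold $x$ and $\ell=L_h$. It satisfies (16) for suitable posted prices, has loss at most $B$, and has Properties 1–4.*

PROOF. For the given market maker, let $S_h=(W_h+B)/L_h$ and $H=\inf_hS_h$. The function $H$ is concave and upper semicontinuous, with $0\le H\le B/L_0$.

The new market maker's profit under $y$ is $C(x,\ell)-y\cdot x-C(0,L_0)\ge-B$. The function $C$ is convex, and nondecreasing in $\ell$, which gives Properties 1–3. If $y$ attains the maximum at $(x,\ell)$, then $C(x',\ell')-C(x,\ell)\ge y\cdot(x'-x)$ whenever $\ell'\ge\ell$. This gives Property 4.

It remains to prove (16). By the minimax theorem [Fan 1953],
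$$C(x,\ell)=\inf_\nu\max_{y\in K}\ y\cdot x+\ell\,\mathbb E_{h\sim\nu}S_h(y),$$
where $\nu$ ranges over finitely supported distributions on histories. Choose $\nu_k$ within $1/k$ of this infimum. Pass to a subsequence along which $\bar p_k=\mathbb E_{\nu_k}p_h$ converges, and post the limit $p$ as the price.

Fix $r$, and let $\ell'=\ell+\lambda\|r\|$. Extend each history $h$ by the bundle $(L_h/\ell)r$, and call the result $h'$. Then $L_{h'}=L_h\ell'/\ell$, so the original guarantee gives
$$\ell'S_{h'}(y)\le\ell S_h(y)+\ell\,\Psi(p_h,r/\ell)-y\cdot r.$$
Average over $\nu_k$, and use $H\le S_{h'}$ and the concavity of $\Psi$. We obtain
$$C(x+r,\ell')\le C(x,\ell)+1/k+\ell\,\Psi(\bar p_k,r/\ell).$$
Letting $k\to\infty$ proves (16). $\square$

For the 1-norm, regard long and short positions as $2d$ securities that can only be bought. Both $x$ and $\ell$ are affine functions of the quantities purchased. The new market is then a path independent, duality-based buy-only market of the kind studied by Li and Vaughan, with a shifted homogeneous cost function as in Othman and Sandholm [2011]. For guarantees of the form (16), giving up path independence gains nothing.

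## 6. CONCLUSION

When spreads are small, the spread, depth, and profit of an adaptive market are constrained exactly as the entropy, divergence, and penalty of a proper scoring rule are. No dependence on history escapes these constraints. Once dominated trades are discounted from volume, requiring convexity, no arbitrage, and information incorporation does not tighten them.

Two questions remain. First, Theorem 3.3 is a limiting statement, and the slope $\eta$ that it allows depends on the securities, the specification, and the tolerance. At a fixed spread, Theorem 5.1 identifies an optimal class of markets for guarantees on trading costs, but does not treat price-dependent profit. Second, we have not addressed computation. It would be useful to know for which combinatorial markets the spread in Theorem 4.3 can be achieved efficiently.
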